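# Deep and Nonlinear Canonical Correlation Analysis: Exact Regularization Thresholds and the Limits of Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear canonical correlation analysis (CCA) searches two function classes for maximally correlated features of paired data. With too little regularization, it finds correlations that exist only in the sample. We determine how much regularization is needed for a family of penalties that includes the spectral complexity of deep ReLU networks of unrestricted width. Let $n$ be the sample size and $\varepsilon_n\to0$ the penalty weight. For these networks, the maximal correlation is estimated consistently under every distribution if and only if $n\varepsilon_n/\log n\to\infty$. Under a small-set expansion condition, which covers nonlinear images of correlated Gaussian vectors in any dimension, the threshold is $n\varepsilon_n\to\infty$. This holds even though empirical variances need not converge uniformly. The proofs use no linear structure in the function classes. They rest on the cost of describing a function by successive corrections. Rademacher complexity cannot replace this cost: some classes satisfy the same Rademacher bound as a kernel ball, yet report correlation tending to one between independent views whenever $n\varepsilon_n=o(\log n/\log\log n)$.

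## 1. Introduction

The maximal correlation of a pair $(X,Y)$ is
$$\rho^*=\sup_{u,v\in L^2}\operatorname{Corr}(u(X),v(Y)).$$
Estimating it, together with functions that nearly attain it, is the aim of alternating conditional expectations [5], kernel CCA [3] and deep CCA [1]. Given $n$ independent pairs, a penalized estimator maximizes
$$\frac{\operatorname{Cov}_n(u,v)}{\sqrt{(\operatorname{Var}_n u+\varepsilon\,\Omega_X(u)^2)\,(\operatorname{Var}_n v+\varepsilon\,\Omega_Y(v)^2)}},\tag{1}$$
where $\Omega_X$ and $\Omega_Y$ measure the size of a function.

This criterion overfits easily. Two functions that equal one at the same observation and vanish at all others have sample correlation one. The penalty must exclude such pairs, but its weight must vanish for the bias to disappear. We ask how fast $\varepsilon$ may tend to zero. Our main interest is in classes such as neural networks, for which (1) is not an eigenvalue problem.

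### 1.1 Related Works

**Consistency of nonlinear CCA.** For kernel norms, Fukumizu, Bach and Gretton [8] proved consistency when $n^{1/3}\varepsilon_n\to\infty$, under a compactness assumption. Their condition is only sufficient, and it is the one reported in the recent survey [12]. Consistency of ridge-regularized CCA with nonlinear encoders is studied in [22]. We know of no necessary and sufficient condition for neural network penalties.

**Quadratic empirical processes.** Chen and Sanz-Alonso [6] give sharp bounds for cross-covariances of sub-Gaussian vectors. For bounded features in a Hilbert space, Rudelson's inequality [17] controls all empirical covariances once $n\varepsilon\gg\log n$. For general classes with Rademacher complexity $O(n^{-1/2})$, the smooth-loss technique of Srebro, Sridharan and Tewari [18] requires $n\varepsilon\gg\log^3n$. The network bound of Bartlett, Foster and Telgarsky [4] carries further logarithms of the sample size and the width.

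**Sparse random graphs.** Le, Levina and Vershynin [13] showed that regularized graph Laplacians concentrate without a logarithmic factor. This is the closest precedent for our threshold $n\varepsilon\to\infty$. Our separate treatment of small and large products follows Kahn and Szemerédi [7].

**Compression and chaining.** Describing a function by the mistakes of an online learner is a classical form of sample compression [15]. Zhang [20] used mistake bounds to control covering numbers, and [14] applied his bounds to networks. Charging all scales to one convex potential goes back to Talagrand's ellipsoid theorem [19]; see also [9]. We combine these ideas with PAC-Bayesian chaining [2] and a decomposition by magnitude as in [10]. For kernel and $\ell_1$ penalties, Theorem 3.1(ii) below is an estimate of Rudelson or restricted-isometry type, and we claim no priority for those special cases.

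### 1.2 Summary of Contributions

- **A uniform bound without $\log n$.** We introduce the correction complexity $c$ of a penalty. Under small-set expansion, the generalization gap of (1) is $O(\sqrt\delta\log(1/\delta))$, where $\delta\asymp c/(n\varepsilon)$ (Theorem 3.1).
- **Exact thresholds.** Consistency holds under small-set expansion when $n\varepsilon_n\to\infty$, and for every distribution when $n\varepsilon_n/\log n\to\infty$. Both conditions are necessary for sufficiently rich classes (Theorem 3.4).
- **Deep networks.** The spectral complexity penalty has correction complexity bounded in terms of depth alone. Both thresholds therefore apply at any width (Proposition 2.4 and Corollary 3.5).
- **A limitation of Rademacher complexity.** The logarithm-free result is false under a Rademacher bound alone, even for independent views (Theorem 4.1).

**Outline of the paper.** Section 2 presents the model, and Section 3 states the bounds and thresholds. Section 4 compares the two notions of complexity. Section 5 concludes. The remaining proofs are in the appendices.

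## 2. Model for Nonlinear CCA

### 2.1 General Notations

The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$, and $P_n$ is their empirical law. We write $Pg$ and $P_ng$ for integrals. The clipping of $u$ to $[-M,M]$ is $[u]_M$. The letter $C$ denotes absolute constants that may change from line to line. All functions and suprema are assumed measurable.

A *penalty* is a map $\Omega:\mathcal F\to[0,\infty)$ with $\Omega(tu)=t\Omega(u)$ for $t>0$, where $\mathcal F$ is a set of functions closed under positive scaling. Its unit ball $\{\Omega\le1\}$ need not be convex. Define
$$\mathcal U_n=\{u-P_nu:\ \operatorname{Var}_nu+\varepsilon\,\Omega_X(u)^2\le1\},$$
and define $\mathcal V_n$ likewise. The estimator is
$$\hat\rho_n=\sup_{u\in\mathcal U_n,\ v\in\mathcal V_n}P_n(uv).$$
It equals the supremum of the positive part of (1).

### 2.2 Dependence and Penalties

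**Assumption 2.1 (Small-set expansion).** There are $L\ge1$ and $\alpha\in(0,1]$ such that, for all measurable $A$ and $B$,
$$P(A\times B)\le L\max\{P_X(A),P_Y(B)\}^{1+\alpha}.$$

**Remark 2.2 (On the dependence model).** The assumption holds in the following cases.

- The views are independent, with $L=\alpha=1$.
- The density $f=dP/d(P_X\otimes P_Y)$ lies in $L^q$ for some $q>2$. Hölder's inequality gives $L=\|f\|_q$ and $\alpha=1-2/q$.
- The views are jointly Gaussian, with canonical correlations at most $\rho<1$. Hypercontractivity [16] gives $P(A\times B)\le(P_X(A)P_Y(B))^{1/(1+\rho)}$. Thus $L=1$ and $\alpha=(1-\rho)/(1+\rho)$ in every dimension.

The assumption is preserved when each view is passed through an arbitrary measurable map.

Our condition on the penalty describes a game. A decoder holds a guess of $u$. An adversary exhibits a point where the guess is wrong by more than $\gamma$. A teacher who knows $u$ then sends a message, paying $\gamma^2$ per bit.

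**Definition 2.3 (Correction complexity).** A *decoder* maps each finite list $(x_r,\gamma_r,s_r)_{r\le t}$ to a function $H_t$, with $H_0=0$. Here $x_r\in\mathcal X$, $\gamma_r>0$, and $s_r$ is a nonempty binary string of length $|s_r|$.

A class $\mathcal U$ has *correction complexity at most $c$* if there is a decoder with the following property. For each $u\in\mathcal U$, some rule chooses $s_t$ from the earlier list and $(x_t,\gamma_t)$ so that
$$|u(x_t)-H_{t-1}(x_t)|>\gamma_t\ \text{ for all }t\le T\quad\Longrightarrow\quad\sum_{t\le T}\gamma_t^2|s_t|\le c.$$
The correction complexity of a penalty is that of its unit ball.

Taking $T=1$ shows that $|u|\le\sqrt c$ on such a class. Multiplying the class by $a$ multiplies its complexity by $a^2$.

**Proposition 2.4 (Examples).**

(a) The norm of a reproducing kernel Hilbert space with $k(x,x)\le1$ has correction complexity at most $1$.

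(b) The $\ell_1$ norm of the coefficients over $d$ features bounded by $1$ has correction complexity at most $2\log(2d)$.

(c) Consider ReLU networks $u(x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x))$ of depth $D$ and arbitrary finite widths, with inputs in the unit ball of $\ell^2$. Let
$$\Omega(u)=\inf\ \prod_{l=1}^D\|W_l\|\ \Big(\sum_{l=1}^D\frac{\|W_l\|_{2,1}^2}{\|W_l\|^2}\Big)^{1/2}.\tag{2}$$
The infimum is over representations of $u$ by nonzero matrices. Here $\|W\|$ is the spectral norm and $\|W\|_{2,1}$ is the sum of the Euclidean norms of the rows. This penalty has correction complexity at most $CD^3$.

*Proof.* See Appendix C. ∎

Up to a factor depending only on $D$, (2) is the spectral complexity of [4] with zero reference matrices.

## 3. Analysis of Penalized CCA

### 3.1 A uniform generalization bound

For $M\in[1,\infty]$, define the generalization gap
$$\Delta_n(M)=\sup_{u\in\mathcal U_n,\,v\in\mathcal V_n}\max\Big\{\big|P_n(uv)-\operatorname{Cov}([u]_M,[v]_M)\big|,\ \operatorname{Var}[u]_M-1,\ \operatorname{Var}[v]_M-1\Big\}.$$
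It covers every feasible pair, so it applies whether or not an optimizer reaches the global maximum. By the definition of $\rho^*$,
$$\hat\rho_n\le\rho^*+2\Delta_n(M).\tag{3}$$

**Theorem 3.1 (Generalization gap).** Let both penalties have correction complexity at most $c$, where $c\ge1$. Let $0<\varepsilon\le1$ and $\delta=16c/(n\varepsilon)$. There is an absolute constant $C_0$ such that, whenever $\eta\le1/C_0$,
$$\mathbb E\,\Delta_n(M)\le C_0\,\eta$$
in each of the following cases.

(i) Assumption 2.1 holds, $\delta\le2^{-8}$, $M\ge(L/\delta)^{4/\alpha}$, and
$$\eta=\sqrt\delta/\alpha+\sqrt{\delta\log(1/\delta)\log M}.$$

(ii) The law $P$ is arbitrary, $M=\infty$, and, for some integer $\Lambda\ge4$,
$$\eta=2^{-\Lambda}+\sqrt{\delta\Lambda(\Lambda+\log n)}.$$

*Proof.* We approximate $u$ and $v$ by corrections at decreasing scales. Chaining controls the clipped functions. At a large scale $\gamma$, a correction costs about $\log\gamma$ bits to locate. Under Assumption 2.1, each excess observation at which both functions exceed $\gamma$ costs about $\alpha\log\gamma$ in log-probability. These two logarithms cancel. Appendix A gives the details. ∎

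With the smallest allowed $M$, case (i) gives a gap of order at most $\alpha^{-1}\sqrt\delta\log(L/\delta)$. This depends on $n$ and $\varepsilon$ only through their product.

**Remark 3.2 (On the rate).** The factor $\sqrt\delta$ is necessary. Let $X$ be uniform on $N\gg n^2$ orthonormal vectors, let $Y$ be an independent sign, and use linear kernels. Take $u=\sum_iY_i\langle X_i,\cdot\rangle$ and $v(y)=y$. For $n\varepsilon\ge1$, the value of (1) is at least $(1/2-o_P(1))/\sqrt{n\varepsilon}$.

**Remark 3.3 (On clipping).** Case (i) is false with $\Delta_n(\infty)$ in place of $\Delta_n(M)$. Use the kernel $\mathbf 1\{x=x'\}$ on $\lfloor2n/\log n\rfloor$ equally likely atoms. With probability tending to one, some atom is unobserved. Its indicator, multiplied by $\varepsilon^{-1/2}$, is feasible and has variance of order $\log n/(n\varepsilon)$.

### 3.2 Regularization thresholds

Call a penalty *universal* if its domain is dense in $L^2(\mu)$ for every probability measure $\mu$. Call it *isolating* if there are points $x_1,x_2,\dots$ and functions $u_1,u_2,\dots$ with
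$$u_j(x_i)=\mathbf 1\{i=j\},\qquad\sup_j\Omega(u_j)<\infty.$$

**Theorem 3.4 (Exact thresholds).** Fix two universal penalties of finite correction complexity, and let $0<\varepsilon_n\to0$.

(a) If $n\varepsilon_n\to\infty$, then $\hat\rho_n\to\rho^*$ in probability for every $P$ satisfying Assumption 2.1.

(b) If $n\varepsilon_n/\log n\to\infty$, then $\hat\rho_n\to\rho^*$ in probability for every $P$.

(c) If both penalties are isolating, the converses of (a) and (b) hold.

Moreover, suppose that $\rho^*>0$ and that feasible pairs satisfy $P_n(\hat u\hat v)\ge\hat\rho_n-o_P(1)$. Then the population correlation of $[\hat u]_{M_n}$ and $[\hat v]_{M_n}$ tends to $\rho^*$ in probability. Here $M_n=\exp\sqrt{n\varepsilon_n}$ in (a), and $M_n=\infty$ in (b).

*Proof.* See Appendix B. ∎

**Corollary 3.5 (Deep CCA).** Let both views lie in $\{(1,z)/\sqrt2:z\in\ell^2,\ \|z\|\le1\}$. Use the penalty (2) with fixed depth $D\ge2$, and let $\varepsilon_n\to0$.

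- The estimator is consistent for all laws satisfying Assumption 2.1 if and only if $n\varepsilon_n\to\infty$.
- It is consistent for all laws if and only if $n\varepsilon_n/\log n\to\infty$.

*Proof.* The complexity is finite by Proposition 2.4. Continuous functions of finitely many coordinates are dense in $L^2(\mu)$. On compact sets, ReLU networks with one hidden layer and biases approximate them uniformly [11]. The constant coordinate supplies the biases, and further layers can be identities. Hence the penalty is universal.

The functions $\sigma(z_j)$ isolate the points with $z=e_j$, and their penalties are at most $\sqrt{2D}$. Theorem 3.4 applies. ∎

## 4. Correction Complexity versus Rademacher Complexity

The unit ball $\mathcal B$ of a kernel norm with $k(x,x)\le1$ satisfies
$$\mathbb E\sup_{u\in\mathcal B}\Big|\sum_{i=1}^m\sigma_iu(x_i)\Big|\le\sqrt m\qquad\text{for all }m\text{ and all }x_1,\dots,x_m,\tag{4}$$
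where the $\sigma_i$ are independent uniform signs [21]. One might expect (4) to be enough for Theorem 3.1(i). It is not.

**Theorem 4.1 (Spurious correlation under a Rademacher bound).** There are finite sets $\mathcal X_n$, and norms on spaces of functions on them, whose unit balls satisfy (4) and which have the following property. If $X$ and $Y$ are independent and uniform on $\mathcal X_n$, and $n\varepsilon_n=o(\log n/\log\log n)$, then $\hat\rho_n\to1$ in probability.

*Proof.* **Construction.** For large $n$, set
$$J=\Big\lfloor\frac{\log n}{100\log\log n}\Big\rfloor,\qquad b=100J^8,\qquad k_j=b^j\quad(1\le j\le J).$$
Then $k_J\le n^{1/10}$. Choose a prime $p\in[n^{1/4},2n^{1/4}]$ and let $\mathcal X_n=\mathbb F_p^9$. Denote the first two coordinates of $x$ by $a(x)$ and $t(x)$.

Call $(A_1,\dots,A_J)$ *admissible* if each $A_j$ is a list of $k_j$ points with distinct values of $a$, all satisfying $t(x)=f_j(a(x))$. Here $f_1=0$, and the coefficients of the polynomial $f_j$ are the coordinates of the points of $A_1,\dots,A_{j-1}$, in order. Different histories $(A_1,\dots,A_{j-1})$ give different polynomials. Two such polynomials agree at no more than $9\sum_{i<j}k_i\le18k_j/b$ arguments.

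To each admissible sequence associate the function
$$u=\sum_{j=1}^Jk_j^{-1/2}\mathbf 1_{A_j}.$$
Let $\mathcal B$ be the symmetric convex hull of the functions $u/5$, and use its gauge as the penalty.

**Verification of (4).** Fix $x_1,\dots,x_m$ and put $\xi_x=m^{-1/2}\sum_{i:x_i=x}\sigma_i$. The variances $\nu_x=\mathbb E\xi_x^2$ sum to one, and $\mathbb E\xi_x^4\le3\nu_x^2$. We must show that $\mathbb E\sup_u|\sum_xu(x)\xi_x|\le5$.

Let $W_j=\{x:\nu_x>J^{-4}/k_j\}$, so that $|W_j|\le J^4k_j$. By Hölder's inequality, the contribution of $A_j\setminus W_j$ is at most $(k_j\sum_{x\notin W_j}\xi_x^4)^{1/4}$. This bound does not depend on $u$ and has expectation at most $2/J$. These terms therefore contribute at most $2$ in total.

It remains to treat the sets $A_j\cap W_j$. Call level $j$ *rich* if $|A_j\cap W_j|\ge k_j/J^2$. Each level that is not rich contributes at most $\|\xi\|_2/J$. The last rich level, if there is one, contributes at most $\|\xi\|_2$. Since $\mathbb E\|\xi\|_2\le1$, the last rich level and all later ones contribute at most $2$. The same bound covers all levels when none is rich.

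Fewer than $R=2J^6$ histories allow level $j$ to be rich. Indeed, the graph of each corresponding polynomial contains at least $k_j/J^2$ points of the projection of $W_j$ onto its first two coordinates. By inclusion–exclusion, $R$ such graphs would cover at least
$$\frac{Rk_j}{J^2}-\frac{R^2}{2}\cdot\frac{18k_j}{b}=1.64\,J^4k_j$$
points of that projection, which is impossible.

The contribution of the levels before the last rich one thus belongs to a deterministic family of at most $2J^7$ linear forms in $\xi$. Each has coefficients at most $\sum_jk_j^{-1/2}\le2/\sqrt b$, and hence second moment at most $4/b$. Their maximum absolute value has expectation at most $(8J^7/b)^{1/2}\le1$. This proves (4).

**A spurious pair.** Form $J$ disjoint batches of $\lfloor n/J\rfloor$ observations. We build admissible sequences for both views together. Once the first $j-1$ levels are chosen, the two polynomials at level $j$ are fixed. Each observation in batch $j$ satisfies both polynomial constraints with probability $p^{-2}\ge1/(4\sqrt n)$. Select the first $k_j$ observations that do.

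With probability tending to one, three things hold.

- Every batch contains enough such observations, by Chebyshev's inequality.
- The selected values of $a$ are distinct within each level and view. They are independent and uniform, and $\sum_jk_j^2/p\to0$.
- All the $X_i$ are distinct, and so are all the $Y_i$, since $n^2/p^9\to0$.

The resulting functions satisfy $u(X_i)=v(Y_i)$ for all $i$, have penalty at most $5$, and obey
$$n\operatorname{Var}_nu=J-\frac1n\Big(\sum_j\sqrt{k_j}\Big)^2=J-o(1).$$
Therefore $\hat\rho_n\ge(J-o(1))/(J+25n\varepsilon_n)\to1$. ∎

## 5. Discussion and Concluding Remarks

For deep networks with the penalty (2), the dependence between the views determines the regularization threshold. Under arbitrary dependence, a rare group of about $\log n$ observations can form an isolated cluster in both views, and the penalty must outweigh it. Under small-set expansion, it is enough for the penalty to outweigh any fixed number of observations. Theorem 4.1 shows that this second conclusion uses more than the usual statistical complexity of the classes.

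Several questions remain. Theorem 3.1(i) and Remark 3.2 differ by a factor $\log(1/\delta)$. Assumption 2.1 covers density ratios in $L^q$ for $q>2$, and we do not settle the endpoint $q=2$ for general penalties. The necessity statements for networks use inputs of unbounded dimension, so less regularization may suffice in a fixed dimension. Finally, we do not address the computational cost of maximizing (1).

## Appendix A. Proof of Theorem 3.1

### A.1 Preliminary reductions

The random set $\mathcal U_n$ is contained in the deterministic class
$$\mathcal U=\{u-b:\ \Omega_X(u)\le\varepsilon^{-1/2},\ |b|\le\sqrt{c/\varepsilon}\}\cup\{0\}.$$
This class has correction complexity at most $16c/\varepsilon=\delta n$.

To see this, run one decoder for $u$ and another for $b$. Each has budget $c/\varepsilon$; for $b$, use Proposition 2.4(a) with the constant kernel. An error above $\gamma$ forces one of the two to err by more than $\gamma/2$. Correct that one at scale $\gamma/2$, and add one bit to identify it. The cost is $\gamma^2(1+|s|)\le8(\gamma/2)^2|s|$. The zero function never needs a correction.

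Define $\mathcal V$ in the same way. Fix an integer $\Lambda\ge4$ and write
$$\gamma_j=2^j,\qquad\ell_j=\Lambda+j_+,\qquad q_j=2^{-6\Lambda-3j_+},\qquad j^*=\lceil\log_2\sqrt{\delta n}\,\rceil,$$
where $j_+=\max(j,0)$. All functions in $\mathcal U\cup\mathcal V$ are bounded by $\sqrt{\delta n}\le\gamma_{j^*}$. Also,
$$\gamma_{j^*}^2\le4\delta n,\qquad\sum_{j\in\mathbb Z}q_j\gamma_j^2\le3\cdot2^{-6\Lambda}.\tag{5}$$
We use the entropy inequality
$$\mathbb E_QS\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^S.\tag{6}$$

### A.2 Random transcripts

Fix the sample and a pair $(u,v)\in\mathcal U\times\mathcal V$. Run the decoder for $u$ in phases $j=j^*-1,\dots,-\Lambda$, never resetting it.

In phase $j$, consider the indices $i$ at which the current guess differs from $u(X_i)$ by more than $\gamma_j$. If there are more than $q_jn$ of them, choose one uniformly, apply the teacher's correction at $(X_i,\gamma_j)$, and repeat. Otherwise end the phase, and call the current guess $u^j$. The budget ensures that every phase ends.

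Do the same independently for $v$. Put $u^j=v^j=0$ for $j\ge j^*$. Then
$$P_n(|u-u^j|>\gamma_j)\le q_j,\qquad P_n(|v-v^j|>\gamma_j)\le q_j.\tag{7}$$

The *transcript* $T_j$ records the indices, messages and phase endings of both runs through phase $j$. Let $m_j$ be its number of corrections. Write $Q$ for the law of the procedure and $Q_j$ for the law of $T_j$.

We compare $Q_j$ with a prior $\Pi_j$ that depends on neither the sample nor $(u,v)$. At each step, the prior ends the phase with probability $1/2$. Otherwise it draws an index uniformly from $\{1,\dots,n\}$ and a nonempty string $s$ with probability $4^{-|s|}$.

Every transcript defines functions $u^j$ and $v^j$ through the decoders. These functions depend on the sample only through the observations listed in the transcript.

**Lemma A.1.** With $K_j=\mathrm{KL}(Q_j\|\Pi_j)$,
$$\sum_{j=-\Lambda}^{j^*-1}\gamma_j^2\Big(\frac{K_j}{\ell_j}+\mathbb E_Qm_j\Big)\le C\delta n.$$

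*Proof.* Let $j_t$ be the phase of correction $t$, counting both runs. This correction adds at most
$$\log(2/q_{j_t})+|s_t|\log4\le C\ell_{j_t}|s_t|$$
to the log-likelihood ratio. Each phase ending adds $\log2$. Hence
$$K_j\le2(j^*-j)+C\,\mathbb E_Q\sum_{t:\,j_t\ge j}\ell_{j_t}|s_t|.$$
For $j\le j'$ we have $\ell_{j'}/\ell_j\le1+j'-j$, and $\sum_{j\le j'}4^j(1+j'-j)\le2\cdot4^{j'}$. Since also $m_j\le\sum_{t:j_t\ge j}|s_t|$, the sum in the lemma is at most
$$C\gamma_{j^*}^2+C\,\mathbb E_Q\sum_t\gamma_{j_t}^2|s_t|\le C\delta n.\qquad∎$$

### A.3 The clipped functions

For $1\le M<\infty$, put $w=([u]_M,[v]_M,1)\in\mathbb R^3$ and
$$\eta_M=2^{-\Lambda}+\sqrt{\delta\Lambda(\Lambda+\log M)}.$$

**Lemma A.2.** For any $P$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C\eta_M$ such that
$$|(P_n-P)\Psi(w)|\le C\eta_M\,(P_n+P)|w|^2+\xi$$
for all $(u,v)\in\mathcal U\times\mathcal V$ and all products of two coordinates $\Psi(w)=w_aw_b$.

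*Proof.* **Decomposition by magnitude.** Fix $\Psi$ and set
$$\Psi_l(z)=\big(1-\big|\log_2|z|-l\big|\big)_+\Psi(z).$$
This function vanishes unless $2^{l-1}<|z|<2^{l+1}$. It is bounded by $4^{l+1}$ and is $C2^l$-Lipschitz. For $|z|\ge1$, we have $\Psi(z)=\sum_{l\ge0}\Psi_l(z)$, and the terms with $l<0$ vanish.

Let $w^j=([u^j]_M,[v^j]_M,1)$ and
$$G_j=\Psi_{j+3}(w^j)+\sum_{l=j+4}^{j+\Lambda}\big(\Psi_l(w^j)-\Psi_l(w^{j+1})\big).$$
Given the sample, $G_j$ is determined by $T_j$. It vanishes unless $j<j^*$ and $\gamma_j\le M$. Sums over $j$ below run over this range, with $j\ge-\Lambda$. Telescoping gives
$$\sum_jG_j=\sum_{l\ge0}\Psi_l(w^{l-\Lambda}).$$

Call an observation *regular at $j$* if both $|u-u^j|$ and $|v-v^j|$ are at most $\gamma_j$ there. Suppose an observation is regular at $j$ and $j+1$. Every argument of $\Psi_l$ in $G_j$ is then within $2^{l-2}$ of $w$. Only those $l$ with $2^{l-2}<|w|<2^{l+2}$ contribute, so
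$$|G_j|\le C\gamma_j|w|\,\mathbf 1\{\gamma_j<|w|<2^{\Lambda+2}\gamma_j\}.$$
By (7), the other observations form a fraction at most $4q_j$. On them, $|G_j|\le C4^\Lambda\gamma_j^2$. Using (5) and $|w|\ge1$, we get
$$\sum_j\gamma_j^{-2}P_nG_j^2\le C\Lambda P_n|w|^2+C16^\Lambda\sum_jq_j\gamma_j^2\le C\Lambda P_n|w|^2.\tag{8}$$
Splitting in the same way at scale $l-\Lambda$ gives
$$P_n\Big|\Psi(w)-\sum_jG_j\Big|\le C2^{-\Lambda}P_n|w|^2+C\sum_{l\ge0}4^lq_{l-\Lambda}\le C2^{-\Lambda}P_n|w|^2.\tag{9}$$

**Chaining.** Let $\sigma_i$ be independent signs, and let $G_j(i)$ and $w_i$ denote values at observation $i$. For $t>0$, apply (6) to
$$S_j=\frac{t}{\gamma_j^2}\sum_i\sigma_iG_j(i)-\frac{t^2}{2\gamma_j^4}\sum_iG_j(i)^2.$$
The variable $Z_j=\mathbb E_{\Pi_j}e^{S_j}$ does not depend on $(u,v)$, and $\mathbb E_\sigma Z_j\le1$. Multiply (6) by $\gamma_j^2/(tn)$ and sum over $j$. By (8), (9), Lemma A.1 and $\ell_j\le\Lambda+\log_2M$,
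$$\frac1n\sum_i\sigma_i\Psi(w_i)\le C(t\Lambda+2^{-\Lambda})P_n|w|^2+\frac{C\delta(\Lambda+\log M)}t+\sum_j\frac{\gamma_j^2\log Z_j}{tn}.$$
The last sum has nonpositive expectation by Jensen's inequality. Choose $t=\sqrt{\delta(\Lambda+\log M)/\Lambda}$. For a suitable $\kappa=C\eta_M$,
$$\mathbb E\sup_{u,v}\Big\{\frac1n\sum_i\sigma_i\Psi(w_i)-\kappa P_n|w|^2\Big\}\le C\eta_M.$$

**Symmetrization.** Replace $P$ by the empirical law of an independent sample, using Jensen's inequality. Then exchange corresponding observations at random. For either sign, this yields
$$\mathbb E\sup_{u,v}\big\{\pm(P_n-P)\Psi(w)-\kappa(P_n+P)|w|^2\big\}\le2C\eta_M.$$
Each supremum is at least $-2\kappa$, as the choice $u=v=0$ shows. Add $2\kappa$ to each, and let $\xi$ be their sum over the finitely many signs and products $\Psi$. ∎

### A.4 The large values

This is the only step that uses Assumption 2.1.

**Lemma A.3.** Under the hypotheses of Theorem 3.1(i),
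$$\mathbb E\sup P_n\big(|uv|\,\mathbf 1\{\max(|u|,|v|)>M\}\big)\le C\sqrt\delta/\alpha.$$
The supremum is over $(u,v)\in\mathcal U\times\mathcal V$ with $P_nu^2\le1$ and $P_nv^2\le1$.

*Proof.* **Reduction to counts.** Take $\Lambda=\lceil\log_2\delta^{-1/2}\rceil$. Observations with $\min(|u|,|v|)\le2^{-\Lambda}\max(|u|,|v|)$ contribute at most
$$2^{-\Lambda}P_n(u^2+v^2)\le2\sqrt\delta.$$
For any other observation in the sum, choose $j$ with $4\gamma_j<\min(|u|,|v|)\le8\gamma_j$. Then $|uv|\le64\cdot2^\Lambda\gamma_j^2$ and $\gamma_j\ge2^{-\Lambda-3}M\ge\delta M$. Thus $j$ belongs to
$$\mathcal J=\{j<j^*:\ \gamma_j\ge(L/\delta)^{3/\alpha}\}.$$
Let $N_j$ count the observations with $\min(|u|,|v|)>4\gamma_j$. Since $2^\Lambda\le2/\sqrt\delta$, it suffices to prove
$$\mathbb E\sup_{u,v}\frac1n\sum_{j\in\mathcal J}\gamma_j^2N_j\le C\delta/\alpha.\tag{10}$$

**An exponential inequality.** Fix $j\in\mathcal J$ and set
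$$\lambda_j=\alpha\log\gamma_j,\qquad k_j=2n/\gamma_j^2,\qquad b_j=16nL(\lambda_j+1)^2\gamma_j^{-2-\alpha}.$$
We have $\lambda_j\ge1$. We also have $j\ge\Lambda$, so $\ell_j/\lambda_j\le3/\alpha$.

A transcript $T_j$ defines the sets $A=\{|u^j|>2\gamma_j\}$ and $B=\{|v^j|>2\gamma_j\}$. Let $N_A$, $N_B$ and $N_{AB}$ be the sample counts of $A$, $B$ and $A\times B$. Define
$$S_j=\lambda_jN_{AB}-(\lambda_j+1)\big(\max(N_A,N_B)-k_j\big)_+-(2\lambda_j+1)m_j-b_j.$$
We claim that $\mathbb Ee^{S_j}\le1$ for every fixed transcript, where the expectation is over the sample.

Replace the observations listed in the transcript by fresh independent copies, keeping $A$ and $B$ unchanged. The new sample is i.i.d. and independent of $(A,B)$. Its counts $N'$ differ from the old ones by at most $m_j$. Hence
$$S_j+b_j\le\lambda_jN'_{AB}-(\lambda_j+1)\big(\max(N'_A,N'_B)-k_j\big)_+.\tag{11}$$
Condition on $(A,B)$ and put $s_0=4(\lambda_j+1)/\gamma_j^2$. There are two cases.

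- Suppose both sets have probability at most $s_0$. By Assumption 2.1,
$$\mathbb Ee^{\lambda_jN'_{AB}}\le\exp\big(ne^{\lambda_j}Ls_0^{1+\alpha}\big)\le e^{b_j}.$$
- Suppose one of them, say $A$, has probability above $s_0$. The right side of (11) is at most $(\lambda_j+1)k_j-N'_A$, and
$$\mathbb Ee^{-N'_A}\le e^{-ns_0/2}=e^{-(\lambda_j+1)k_j}.$$

The claim follows in both cases. Consequently $Z_j=\mathbb E_{\Pi_j}e^{S_j}$ satisfies $\mathbb EZ_j\le1$.

**Summation.** Now let the transcript have law $Q_j$. By (7) and $P_nu^2\le1$,
$$N_A\le n/\gamma_j^2+q_jn\le k_j,$$
and likewise $N_B\le k_j$. The second term of $S_j$ therefore vanishes. Also $N_j\le N_{AB}+2q_jn$. Inequality (6) gives
$$N_j\le2q_jn+3\,\mathbb E_Qm_j+\frac{K_j+b_j+\log Z_j}{\lambda_j}.$$
Multiply by $\gamma_j^2/n$ and sum over $\mathcal J$.

- The terms with $q_j$ total at most $C\delta$, by (5).
- The terms with $m_j$ and $K_j$ total at most $C\delta/\alpha$, by Lemma A.1 and $\ell_j/\lambda_j\le3/\alpha$.
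- Since $(\lambda+1)^2\le Ce^{\lambda/2}$, the terms with $b_j$ total at most
$$CL\sum_{j\in\mathcal J}\gamma_j^{-\alpha/2}\le\frac{CL}{\alpha}(L/\delta)^{-3/2}\le\frac{C\delta}\alpha.$$
- The terms with $\log Z_j$ do not depend on $(u,v)$ and have nonpositive expectation.

This proves (10). ∎

### A.5 Synthesis

In case (i), take $\Lambda$ as in Lemma A.3. In case (ii), apply Lemma A.2 with $M=\sqrt n$. No clipping then occurs, because $\eta\le1/C_0$ forces $\delta\le1$. In both cases $\eta_M\le C\eta$.

A feasible pair has $P_n|w|^2\le3$. Apply Lemma A.2 to $w_1^2$ and $w_2^2$. If $C_0$ is large, the term in $P|w|^2$ can be absorbed, which gives $P|w|^2\le9+4\xi$. Applying the lemma again, we obtain for every product $\Psi$
$$|(P_n-P)\Psi(w)|\le\zeta:=C(\eta+\xi),\qquad\mathbb E\zeta\le C\eta.$$
In particular, $P[u]_M^2$ and $P[v]_M^2$ are at most $1+\zeta$. This bounds both variance terms in $\Delta_n$.

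Let $a=1/M\le\delta$ in case (i), and $a=0$ in case (ii). Since $P_nu=0$ and $P_nu^2\le1$, we have $|P_n[u]_M|\le a$, and likewise for $v$. Together with Cauchy–Schwarz, this gives
$$\big|P[u]_M\cdot P[v]_M\big|\le\min\{(a+\zeta)^2,\,1+\zeta\}\le2(a+\zeta).$$
Finally,
$$|uv-[u]_M[v]_M|\le|uv|\,\mathbf 1\{\max(|u|,|v|)>M\}.$$
The empirical mean of the right side is controlled by Lemma A.3 in case (i), and it is zero in case (ii). Adding these bounds proves the theorem. ∎

## Appendix B. Proof of Theorem 3.4

### B.1 Sufficiency

In (a), $\delta\to0$ and $\log M_n\asymp\delta^{-1/2}$. Theorem 3.1(i) eventually applies, with $\eta\to0$. In (b), $\delta\log n\to0$. Apply Theorem 3.1(ii) with a fixed large $\Lambda$, and then let $\Lambda\to\infty$. In both cases $\Delta_n(M_n)\to0$ in probability, so (3) gives $\hat\rho_n\le\rho^*+o_P(1)$.

The reverse bound is trivial if $\rho^*=0$. Otherwise, universality provides fixed functions of finite penalty whose correlation is arbitrarily close to $\rho^*$. Since $\varepsilon_n\to0$, their value in (1) converges to that correlation by the law of large numbers.

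For the last assertion, with probability tending to one the correlation of the clipped functions lies between $(P_n(\hat u\hat v)-\Delta_n)/(1+\Delta_n)$ and $\rho^*$.

### B.2 Necessity

Identify the isolated points of each view with the positive integers, and let $\omega$ bound the penalties of the isolating functions. All laws below are supported on these points.

Suppose that exactly $k$ observations equal $(j,j')$, and that no other observation has $X=j$ or $Y=j'$. The two isolating functions then agree on the sample, so
$$\hat\rho_n\ge\frac{k(1-k/n)}{k+\omega^2n\varepsilon_n}.\tag{12}$$

**Converse of (a).** Suppose that $n\varepsilon_n$ is bounded along a subsequence. Let $X$ and $Y$ be independent, with masses proportional to $j^{-5/4}$. Assumption 2.1 holds and $\rho^*=0$.

Both labels of an observation exceed $n$ with probability of order $n^{-1/2}$. Such an observation therefore exists with probability tending to one. Given the first one, the probability that another observation shares its $X$ label or its $Y$ label is $O(n\cdot n^{-5/4})$. By (12) with $k=1$, $\hat\rho_n$ stays away from zero along the subsequence, with probability tending to one.

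**Converse of (b).** Suppose that $n\varepsilon_n\le K\log n$ along a subsequence. Fix $\theta\in(0,1)$. Draw $X$ from a law $\pi$. With probability $\theta$ set $Y=X$, and otherwise draw $Y$ independently from $\pi$. Then $\rho^*=\theta$.

For each $n$ in the subsequence, give $\pi$ a separate group of $\lfloor\sqrt n\rfloor$ atoms, each of mass $k/n$, where
$$k=\Big\lfloor\frac{\log n}{4\log(e^4/\theta)}\Big\rfloor.$$
Thin the subsequence so that the total mass is below one, and put the remaining mass on one further atom.

For an atom $j$ in the group of $n$, let $E_j$ be the event that exactly $k$ observations equal $(j,j)$ and no other has a coordinate equal to $j$. Put
$$a=P(X=Y=j)\ge\theta k/n,\qquad b=P(X=j\text{ or }Y=j)\le2k/n.$$
For large $n$,
$$\Pr(E_j)=\binom nka^k(1-b)^{n-k}\ge(\theta e^{-4})^k\ge n^{-1/4}.$$
For two distinct atoms of the group,
$$\Pr(E_j\cap E_{j'})\le\binom nk^2a^{2k}\big(1-2b+2k^2/n^2\big)^{n-2k}=(1+o(1))\Pr(E_j)^2,$$
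because $k=O(\log n)$. The expected number of these events diverges. By Chebyshev's inequality, one of them occurs with probability tending to one. Then (12) gives
$$\hat\rho_n\ge\frac1{1+4\omega^2K\log(e^4/\theta)}-o(1).$$
For small $\theta$, the constant on the right exceeds $\theta=\rho^*$. ∎

## Appendix C. Proof of Proposition 2.4

### C.1 Kernel and $\ell_1$ penalties

In both cases the message is the sign $s\in\{-1,1\}$ of $u(x)-H(x)$.

For (a), use the perceptron update $H\leftarrow H+s\gamma\,k(x,\cdot)$. It decreases $\|u-H\|^2$ by at least $2\gamma|u(x)-H(x)|-\gamma^2\ge\gamma^2$. The initial value is at most $1$.

For (b), write $u=\sum_ip_i^*\phi_i$ as a convex combination of the $2d$ signed features. The decoder holds $H=\sum_ip_i\phi_i$, starting from uniform $p$. It multiplies each $p_i$ by $e^{s\gamma\phi_i(x)}$ and renormalizes. By Hoeffding's lemma, $\mathrm{KL}(p^*\|p)$ decreases by at least $\gamma|u(x)-H(x)|-\gamma^2/2\ge\gamma^2/2$. The initial value is at most $\log(2d)$.

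### C.2 Deep networks

**Normalization.** Let $\Omega(u)\le1$, and choose a representation whose value in (2) is at most $2$. Round $\prod_l\|W_l\|$ up to $R=2^{1-a}$, with $a\ge0$ an integer. By homogeneity, $u=Rg$ for a network $g$ whose layers satisfy
$$\|W_l\|\le1,\qquad R^2\sum_l\|W_l\|_{2,1}^2\le16.$$
The first message begins with $a$ in unary. Since $\gamma_1<R$, this costs at most $R^2(a+1)\le4$. It now suffices to correct $g$ at total cost $CD^3\sum_l\|W_l\|_{2,1}^2$.

**The decoder.** Order the units in each layer by decreasing row norm, and append infinitely many zero units. The decoder holds matrices $\hat W_l$, initially zero. It runs the corresponding network, projecting each hidden activation $\hat h_l$ onto the unit ball, with $\hat h_0=x$.

The true activations $h_l$ lie in that ball, so
$$\|h_l-\hat h_l\|\le\|h_{l-1}-\hat h_{l-1}\|+\|(W_l-\hat W_l)\hat h_{l-1}\|.$$
An output error above $\gamma$ therefore gives a layer $l$ in which $e=(W_l-\hat W_l)\hat h_{l-1}$ has norm above $\gamma/D$.

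**The message.** Let $w_k$ be the rows of $W_l$. Round $\max\{\|w_k\|/\|W_l\|_{2,1},\,2^{-k}\}$ up to a power of four, $p_k=4^{-a_k}$. The $p_k$ are nonincreasing, $\sum_kp_k\le8$, and $0\le a_k\le k$. Put
$$\theta_k=\frac{\gamma\sqrt{p_k}}{4D},\qquad y_k=\frac{e_k}{\theta_k}.$$
Then $\sum_kp_ky_k^2>16\ge2\sum_kp_k$. By summation by parts, some $r\ge1$ satisfies $\sum_{k\le r}y_k^2>2r$.

Let $z_k$ be $y_k$ rounded toward zero to an integer. The teacher sends $l$, $r$, and the numbers $a_k$ and $z_k$ for $k\le r$. Unary coding, applied to successive differences for the $a_k$, uses at most $CD(r+\sum_{k\le r}|z_k|)$ bits. The decoder updates
$$\hat w_k\leftarrow\hat w_k+z_k\theta_k\hat h_{l-1}\qquad(k\le r).$$

**The potential.** Sum $\|w_k-\hat w_k\|^2/p_k$ over all units of all layers. The initial value is at most $\sum_l\|W_l\|_{2,1}^2$.

Since $\|\hat h_{l-1}\|\le1$, the update decreases $\|w_k-\hat w_k\|^2$ by at least $\theta_k^2(2z_ky_k-z_k^2)\ge\theta_k^2z_ky_k$. Moreover $z_ky_k\ge(y_k^2-1)/2$ and $z_ky_k\ge|z_k|$. The potential therefore decreases by at least
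$$\frac{\gamma^2}{16D^2}\sum_{k\le r}z_ky_k\ \ge\ \frac{\gamma^2}{48D^2}\Big(r+\sum_{k\le r}|z_k|\Big)\ \ge\ \frac{\gamma^2|s|}{CD^3}.$$
Summing over the corrections completes the proof. ∎
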